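# The Grammatical Complexity of a Single Exception

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cost of making a context-free grammar reject one string is determined, in the worst case, up to logarithmic factors. If the grammar has size $m$ and the string has length $n\ge2$, the corrected language always has a grammar of size $O(mn\log^{11}n)$. For all sufficiently large $m$ and $n$ there are examples, over two letters, which require size $\Omega(mn/\log^9(mn))$. Adding a string needs only size $m+n+3$. In the intrinsic complexity of Feldman, Gips, Horning and Reder, a grammar with one listed exception can therefore be quadratically simpler than every single grammar for the same language. Apart from logarithmic factors, no larger saving is possible.

## 1. Preliminaries

### 1a. Introduction

A learner whose grammar is wrong about one string must change the grammar. For example, the rules

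⟨name⟩ ::= ⟨letter⟩ | ⟨name⟩⟨letter⟩

describe the names in a programming language well enough until one learns that 'end' is reserved. One may then keep the old grammar with a note of the exception, or look for a single grammar for the corrected language. This paper asks how much the second course can cost.

The question comes from Feldman, Gips, Horning and Reder [69]. Their Example 3c7 removes one string from the universal language and suggests that a difference of two grammars may be simpler than any one grammar. They ask for further study of such combinations, and in their Section 4c for a study of incremental change of grammars.

Let $f(m,n)$ be the largest size needed by a grammar for $L(G)-\{w\}$, where $G$ is a context-free grammar of size at most $m$ over two letters and $w$ has length at most $n$. We prove that there is a constant $C$ such that, for all $m,n\ge C$,

$$\frac{mn}{C\log^9(mn)}\ \le\ f(m,n)\ \le\ C\,mn\log^{10}n .$$

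The standard upper bound is $O(mn^3)$, from the product construction of Bar-Hillel, Perles and Shamir [61]. Counting shows that for most $w$ a nondeterministic automaton rejecting only $w$ needs $\Omega(\sqrt n)$ states. Their cubic bound, applied to a single automaton, therefore cannot go below $mn^{3/2}$. Counting also gives a lower bound of order $(m+n)/\log(m+n)$, as it does for grammars of one string [cf. Fortnow and Gasarch 24]. It can give no more, since $G$ and $w$ already describe the language. We know of no earlier lower bound superlinear in $m+n$.

Two neighboring problems behave quite differently. If the subtracted language is given by an arbitrary grammar, the construction of Meyer and Fischer [71] rules out any recursive bound. If a grammar generates just one string, editing one letter of that string at most doubles the least size [Akagi, Funakoshi and Inenaga 23].

The upper bound, in Section 2, uses many small automata in place of one large one. Locating a pattern by residues, and using its periods to space out its occurrences, are ideas from the separating words problem [Robson 89, Chase 20; for recent progress see reference 14]. There the automaton is chosen after both strings are known. Here one family of nearly linear total cost must separate $w$ from all other strings of its length. We also borrow cycles of prime length from unary automata [Chrobak 86], and sampled anchors from string synchronizing sets [Kempa and Kociumaka 19].

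The lower bound, in Section 3, forces a grammar to store a description of the exception about $m$ times. It uses the incompressibility method [Li and Vitányi 08]. It also uses a quantitative form of the familiar principle that a grammar acts on marked palindromes as a finite automaton [cf. Maslic and Shallit 26]. Section 4 returns to inference.

### 1b. Definitions, Notation

Logarithms are to base 2. A string $y$ has length $|y|$ and reversal $y^R$, and $y[a,b]$ is its factor in positions $a,\dots,b$. The languages generated by our grammars do not contain the empty string.

**Def 1b1** The *size* $|G|$ of a context-free grammar is the sum of $1+|\alpha|$ over its productions $A\to\alpha$. The least size of a grammar for $L$ is denoted $c(L)$.

A *yield* of a variable is a terminal string derivable from it. A grammar is in *binary form* if its rules have the forms $A\to BC$, $A\to B$, $A\to a$ and it has no useless variables. Conversion to binary form increases size by at most a constant factor. A grammar is *totally reduced* if it has no empty rules, unit rules or useless symbols. Its binary form then needs no unit rules.

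The set of starting positions of a string $z$ in $y$ is $\mathrm{Occ}(z,y)$. For a set $P$ of strings of a common length, $\mathrm{Occ}(P,y)$ is the union of these sets over $z\in P$. The least period of $v$ is $\pi(v)\le |v|$. We use the theorem of Fine and Wilf [65] in the following form: a string of length at least $p+q$ with periods $p$ and $q$ has period $\gcd(p,q)$.

## 2. Removing a String

### 2a. Tests

Throughout this section $w$ is a fixed string of length $n\ge2$.

**Def 2a1** A *test* is a finite directed graph whose edges are labelled with letters. Its vertices are called states. It *exposes* a string $x$ if some ordered pair of states is joined by a path labelled $x$ and by no path labelled $w$. The *cost* of a family of tests is the sum of the cubes of their numbers of states.

No test exposes $w$. The next lemma is the product construction mentioned above.

**Lemma 2a2** The strings of $L(G)$ exposed by a family of cost $k$ have a grammar of size $O(|G|k)$.

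*Proof* Put $G$ in binary form, with start symbol $X$. For each test introduce variables $[s,A,t]$, where $s,t$ are states. A rule $A\to BC$ gives all rules $[s,A,t]\to[s,B,r][r,C,t]$. A rule $A\to B$ gives $[s,A,t]\to[s,B,t]$. A rule $A\to a$ gives $[s,A,t]\to a$ for each edge from $s$ to $t$ labelled $a$. A new start symbol produces $[s,X,t]$ for every pair not joined by $w$. ∎

We first dispose of strings of the wrong length.

**Lemma 2a3** The strings of $L(G)$ of length different from $n$ have a grammar of size $O(|G|n)$.

*Proof* Put $G$ in binary form and ignore unit steps in derivation trees. The Strahler number of a leaf is 0. That of a branching node is the maximum for its two children, plus one if these are equal [cf. Esparza, Luttenberger and Schlund 14]. Let $k=\lfloor\log n\rfloor+1$. Two kinds of tree necessarily have more than $n$ leaves.

1) Trees having a path with at least $n$ branching nodes. These are generated from $X_n$ by rules $A_h\to B_{h-1}C\mid BC_{h-1}$ for $1\le h\le n$, where $A_0=A$.

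2) Trees of Strahler number at least $k$. These are generated from $X^k$ by rules $A^h\to B^hC\mid BC^h\mid B^{h-1}C^{h-1}$ for $1\le h\le k$, where $A^0=A$.

Here $A\to BC$ ranges over the binary rules of $G$, and unit rules preserve the index. The total size is $O(|G|n)$.

Suppose every path of a tree has fewer than $n$ branching nodes and its Strahler number is at most $h$. Then it has at most $n^h$ leaves. Indeed, descend from the root, always to a child of larger or equal number. At most $n-1$ subtrees hang off this path, each of number at most $h-1$, and induction applies.

Every remaining $x\in L(G)$ thus has length at most $n^{\log n}$. If $|x|\ne n$, one of the first $\lfloor\log^2n\rfloor+1$ primes $p$ does not divide $|x|-n$. The cycle of $p$ states, advancing on every letter, exposes $x$, and exposes no string of length $n$. These cycles have total cost $O(n)$, so Lemma 2a2 completes the proof. ∎

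### 2b. Positions, Periods and Anchors

The alphabet is now $\{0,1\}$. We use two kinds of test.

**Lemma 2b1** (Position tests) Let $P$ be a set of nonempty strings of a common length, accepted by an automaton with $a$ states. Suppose $|\mathrm{Occ}(P,w)|\le k$, where $k\ge1$. There are $O(\log n)$ tests, each with $a+O(\sqrt k\log^2n)$ states, which together expose every $x$ of length $n$ with $\mathrm{Occ}(P,x)\not\subseteq\mathrm{Occ}(P,w)$.

*Proof* We may assume $k\le n$. For primes $p,q$ take a cycle $s_\alpha\to s_{\alpha-1}$ modulo $p$ and a cycle $t_\beta\to t_{\beta+1}$ modulo $q$, both advancing on either letter. Use empty moves to join $s_0$ to the initial state of the automaton, and its final states to $t_0$. Eliminate the empty moves without adding states.

A string joins $s_\alpha$ to $t_\beta$ iff it has the form $y'zy''$ with $z\in P$, $|y'|\equiv\alpha\pmod p$ and $|y''|\equiv\beta\pmod q$. An occurrence of $P$ at position $o$ in $x$ therefore exposes $x$, unless both $p$ and $q$ divide $o-o'$ for some $o'\in\mathrm{Occ}(P,w)$.

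Fix $o\notin\mathrm{Occ}(P,w)$, and choose $p,q$ independently and uniformly among the first $t=\lceil2\sqrt k\log n\rceil$ primes. Each $o-o'$ has at most $\log n$ prime divisors, so the probability of failure is at most $k(\log n/t)^2\le1/4$. By a union bound, some list of $\lceil\log n\rceil$ pairs contains a successful pair for every such $o$. The primes used are $O(\sqrt k\log^2n)$. ∎

**Lemma 2b2** (Counting tests) For a nonempty string $z$ there are $O(\log n)$ tests, each with $O(|z|\log n)$ states, which together expose every $x$ of length $n$ with $|\mathrm{Occ}(z,x)|\ne|\mathrm{Occ}(z,w)|$.

*Proof* The two counts differ modulo some prime $p=O(\log n)$. For each prime in this range, combine the deterministic string-matching automaton for $z$ with a counter modulo $p$. ∎

**Def 2b3** The *multiplicity* $\kappa(z)$ is the largest number of pairwise disjoint occurrences of $z$ in $w$. An occurrence of $v$ at position $s$ in a string is *first* if $v$ does not occur there at $s-\pi(v)$. It is *last* if $v$ does not occur at $s+\pi(v)$.

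Clearly $\kappa(z)\le n/|z|$, and passing to a factor cannot decrease multiplicity.

**Lemma 2b4** Two distinct first occurrences of $v$ in a string are more than $|v|/2$ apart, and so are two distinct last occurrences. Hence $w$ has at most $2\kappa(v)$ of each kind.

*Proof* Suppose $v$ occurs at $s$ and $s+\delta$, where $0<\delta\le|v|/2$. Then $\delta$ is a period of $v$, so $\pi=\pi(v)\le\delta$. The occurrences overlap in at least $\pi$ letters, so their union has period $\pi$. Thus $v$ occurs at $s+\pi$ and at $s+\delta-\pi$. The earlier occurrence is not last and the later is not first. It follows that alternate occurrences of one kind are disjoint. ∎

For a given $d$, call a string $z$ of length $4d+1$ *frequent* if $\kappa(z)>d^2/4$.

**Lemma 2b5** Let $n\ge3$ and $1\le d\le n$. There is a set $U_d$ of strings of length $2d$, called *anchors*, such that

a) every frequent string contains an anchor;

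b) $\kappa(v)>d^2/4$ for every anchor $v$;

c) $\sum_{v\in U_d}\kappa(v)=O((n/d)\log n)$.

*Proof* The candidates are the distinct factors of length $2d$ of frequent strings. They all satisfy (b). Select each candidate $v$ independently with probability $\min(1,\,2\ln n/\pi(v))$.

We claim that $\sum1/\pi(v)\ge1$, where the sum is over the distinct factors of length $2d$ of any frequent string. This is clear if its $2d+2$ such factors are all distinct. Otherwise take two equal ones at least possible distance $p$. The $p$ consecutive factors beginning with the earlier one are distinct, and each has least period at most $p$. This proves the claim. A frequent string is therefore missed with probability at most $n^{-2}$, and (a) fails with probability at most $1/n$.

For (c), divide the positions of $w$ into segments of length $d$. The factors of length $2d$ which start in one segment all cover a common stretch of $d+1$ letters. Let its least period be $\pi_0$. The distinct factors with $\pi(v)>d/2$ contribute at most 2 to $\sum1/\pi(v)$. If $\pi(v)\le d/2$, the theorem of Fine and Wilf gives $\pi_0\mid\pi(v)$, so $v$ is a factor of the $\pi_0$-periodic extension of the common stretch. There are at most $\pi_0$ such strings, and they contribute at most 1.

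Disjoint occurrences of the same $v$ start in different segments. Consequently

$$\sum_{|v|=2d}\frac{\kappa(v)}{\pi(v)}\le3\lceil n/d\rceil .$$

The sum in (c) thus has expectation at most $6\lceil n/d\rceil\ln n$. It is at most twice this with probability at least $1/2$, so some selection satisfies both (a) and (c). ∎

### 2c. The Upper Bound

A pattern of length about $d$ with about $d^2$ occurrences can be checked at a cost of about $d^3$. We shall examine a wrong letter at the scale $d$ where the multiplicity of its surroundings first drops to $d^2$. The anchors ensure that about $n/d^3$ patterns suffice at that scale.

**Theorem 2c1** For every binary $w$ of length $n\ge2$ there is a family of tests, of cost $O(n\log^{10}n)$, which exposes every other binary string of length $n$.

*Proof* A test which exposes $0^nx0^n$ relative to $0^nw0^n$ also exposes $x$ relative to $w$: consider the states reached after $n$ and $2n$ letters. After this padding, and renaming the length $n$, we need only expose strings which differ from $w$ within the middle third. We may assume $n$ is large. All windows below lie within $O(n^{1/3})$ of the middle third, and hence inside the string.

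*The family.* For each $z$ of length 9 with $\kappa(z)\le1$, include the position tests for $\{z\}$. Such a $z$ has at most nine occurrences in $w$.

Now let $d=2,4,8,\dots$ be at most $n^{1/3}$. There are $n^{O(1)}$ strings of length $48d+1$ which are concatenations of at most 24 factors of $w$. The parity of a random subset of positions distinguishes two given strings with probability $1/2$. We can therefore fix $O(\log n)$ parity functions which distinguish every two of these strings. For each $v\in U_d$, with $\pi=\pi(v)$, include the following tests.

(I) Let $E$ be the set of strings of length $48d+1$ having a first occurrence of $v$ at the central position $24d+1$. By Lemma 2b4 the occurrences of $E$ in $w$ number at most $2\kappa(v)$ and are more than $d$ apart.

Give $y\in E$ the weight $|\mathrm{Occ}(y,w)|$, and give all other strings weight zero. Cut the lexicographic order on $\{0,1\}^{48d+1}$ greedily into maximal intervals of weight at most $48d^2$, leaving any heavier string in an interval by itself. Two consecutive intervals together weigh more than $48d^2$. By Lemma 2b5(b) there are thus $O(\kappa(v)/d^2)$ intervals.

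For each interval $I$ of weight at most $48d^2$, each chosen parity function $h$, and each bit $b$, include the position tests for

$$P=\{y\in E\cap I: h(y)=b\}.$$

This set has an automaton with $O(d)$ states. Besides its position, the automaton remembers the comparisons with the two endpoints of $I$, the parity, and whether the letters seen so far match $v$ at the two relevant places. Do the same with "last" in place of "first".

(II) Extend $v$ to the right with period $\pi$, obtaining $v_1$ of length $10d$ and $v_2$ of length $10d+\pi$. Note that $\pi(v_1)=\pi$. If $\kappa(v_1)\le d^2$, include the counting tests for $v_1$ and $v_2$, and the position tests for

$$\{0,1\}^\pi v_1-\{v_2\}\qquad\text{and}\qquad v_1\{0,1\}^\pi-\{v_2\}.$$

These sets detect first and last occurrences of $v_1$, respectively. Each has an automaton with $O(d)$ states and at most $2d^2$ occurrences in $w$.

*The cost.* By Lemma 2b5, there are $O(n\log^2n/d^3)$ patterns at scale $d$. The tests for one pattern cost $O(d^3\log^7n)$. Summing over the scales gives $O(n\log^{10}n)$.

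*Every $x\ne w$ is exposed.* A *mismatch* is a position at which $x$ and $w$ differ. The *level* of a mismatch $i$ is the least $d\in\{1,2,4,\dots\}$ such that

$$\kappa(x[i-4d,i+4d])\le d^2. \tag{1}$$

The left side is at most $n/(8d)$, so the level is at most $n^{1/3}$. Choose a mismatch $i$ of least level $d$. If $d=1$, the tests for strings of length 9 expose $x$.

Suppose $d\ge2$. By minimality, $x[i'-2d,i'+2d]$ is frequent for *every* mismatch $i'$. In particular, some anchor $v\in U_d$ occurs in $x$ at a position $s_0$ with $|s_0-i|\le2d$. Put $\pi=\pi(v)$.

Case 1: $v$ has a first or last occurrence in $x$ at a position $s$ with $|s-i|\le20d$. Put

$$y=x[s-24d,s+24d],\qquad y'=w[s-24d,s+24d].$$

Then $y$ belongs to the corresponding set $E$ and contains the window in (1). Hence $y\ne y'$ and $\kappa(y)\le d^2$. The occurrences of $y$ in $w$ are more than $d$ apart, so taking every 48th gives disjoint occurrences. Thus $y$ has weight at most $48d^2$ and lies in one of the intervals used in (I).

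Cut $y$ into 24 pieces of length at most $2d+1$. A piece without a mismatch is a factor of $w$. A piece with a mismatch lies inside a frequent string, and so is also a factor of $w$. Therefore $h(y)\ne h(y')$ for one of the chosen parity functions. One of the sets $P$ now contains $y$ and not $y'$, and its position tests expose $x$.

Case 2: there is no such occurrence. Then $v$ occurs in $x$ at every $s\equiv s_0\pmod\pi$ with $|s-i|\le20d$. Choose such an $s$ with $i-4d-\pi<s\le i-4d$. The string $v_1$ occurs in $x$ at $s$, and this occurrence covers the window in (1), since $\pi\le2d$. Hence $\kappa(v_1)\le d^2$, and the tests (II) are present. Also, $v_1$ does not occur in $w$ at $s$.

In any string the occurrences of $v_1$ form maximal progressions of difference $\pi$, and are determined by the sets of first and last occurrences. So $x$ and $w$ differ in one of these sets. Suppose $x$ has a first or last occurrence which is not of the same kind in $w$. Then the corresponding window of length $10d+\pi$ contains a mismatch, and a position test in (II) exposes $x$.

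Otherwise both sets for $x$ are contained in those for $w$, one of them strictly, and $x$ has fewer progressions than $w$. The number of progressions in a string $y$ is $|\mathrm{Occ}(v_1,y)|-|\mathrm{Occ}(v_2,y)|$. A counting test therefore exposes $x$. ∎

**Theorem 2c2** Let $G$ be a context-free grammar of size $m$, and let $|w|=n\ge2$. Over two letters,

$$c(L(G)-\{w\})=O(mn\log^{10}n).$$

Over any alphabet the bound is $O(mn\log^{11}n)$, with an absolute constant. If $G$ is totally reduced and the difference is nonempty, the new grammar can be taken totally reduced.

*Proof* For two letters, take the union of the grammar of Lemma 2a3 and the grammar supplied by Lemma 2a2 and Theorem 2c1.

For a general alphabet, give the letters of $w$ distinct binary codes of length $\lceil\log(n+1)\rceil$, and give all other letters one further code. Apply Theorem 2c1 to the code of $w$. Convert each test by drawing an edge labelled $a$ wherever it has a path labelled with the code of $a$. No states are added, and the new tests expose every $x\ne w$ of length $n$.

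If $G$ is totally reduced, the only unit rules in the construction come from the new start symbol. Replace each by the rules of its right side, which at most doubles the size, and remove useless symbols. ∎

## 3. Strings Which Are Expensive to Remove

### 3a. Networks

We first study a problem about automata. Many simple regular sets contain a common string $u$, and one automaton must present each of them with $u$ removed. We show that little of this work can be shared.

**Def 3a1** A *network* is a finite directed multigraph with a source vertex, whose edges are labelled with binary strings, possibly empty. The set of labels of paths from the source to $q$ is $Y(q)$. Let $u$ be a string of length $N$, and let $H$ be a set containing it. A *target* for $H$ is a vertex $t$ with $Y(t)\subseteq H-\{u\}$. The network *serves* $H$ if every string of length $N$ in $H-\{u\}$ belongs to $Y(t)$ for some target $t$ for $H$.

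**Lemma 3a2** Let $\lambda$ be a sufficiently large integer. Suppose $N\ge\lambda^4$ is a multiple of $8\lambda^2$, and $J$ is a positive integer with $JN\le2^\lambda$. There are a string $u\in\{0,1\}^N$ and sets $H_1,\dots,H_J$ containing $u$ such that

a) each $H_j$ has a deterministic automaton with $16\lambda^2$ states;

b) every network serving all the $H_j$ has $\Omega(JN/\lambda^6)$ edges.

*Proof* Put $\ell=4\lambda^2$. *Block* $a$ of a string consists of positions $(a-1)\ell+1,\dots,a\ell$. Define $\varphi(y)\in\mathbb F_2^{2\ell}$ by adding the letters of $y$ in each residue class of positions modulo $2\ell$. Odd blocks contribute to one half of the coordinates, and even blocks to the other half.

*Step 1: the sets.* Let $K=2\ell\lambda+1$. Choose $\theta_1,\dots,\theta_J\in\mathbb F_2^{2\ell}$ so that each subspace of dimension $\lambda$ is orthogonal to $\theta_j$ for fewer than $K$ indices $j$. This is possible, since for random vectors the probability of failure is at most

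$$2^{2\ell\lambda}(J2^{-\lambda})^K\le\tfrac12 .$$

For any $u$ of length $N$ define

$$H_j=\{y:\ 2\ell \text{ divides } |y|,\quad \theta_j\cdot\varphi(y)=\theta_j\cdot\varphi(u)\}.$$

These sets contain $u$ and satisfy (a).

Write $u_a=u[1,a\ell]$ for $0\le a<N/\ell$. Call $u$ *independent* if the following holds for every set $S$ of between 2 and $\lambda+1$ such indices, all of one parity: the vector $\sum_{a\in S}\varphi(u_a)$ is nonzero on the half to which block $\max S$ contributes. That block appears in just one term of the sum. For random $u$, a given $S$ therefore fails with probability $2^{-\ell}$. There are at most $N^{\lambda+1}\le2^{\lambda^2+\lambda}$ sets $S$, so at least half of all $u$ are independent.

Suppose $u$ is independent and a network with $E$ edges serves all the $H_j$. By adding one edge we may assume no edge enters the source. We may also assume $E\le2^\lambda$, since otherwise the bound holds. We shall use the network to describe $u$.

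*Step 2: thin and thick vertices.* A vertex is *useful for* $j$ if it lies on a path from the source to a target for $H_j$. Delete vertices useful for no $j$. This does not change the remaining sets $Y(q)$.

Let $D(q)$ be the span of the differences $\varphi(y)-\varphi(y')$ with $y,y'\in Y(q)$. If $q$ is useful for $j$, one fixed suffix takes all of $Y(q)$ into $H_j$. So the strings of $Y(q)$ have the same length modulo $2\ell$. Appending a common suffix therefore preserves the differences. It follows that $D(q)$ is orthogonal to $\theta_j$, and that $D$ can only grow along a path.

Call $q$ *thin* if $\dim D(q)<\lambda$, and *thick* otherwise. The source is thin. A thick vertex is useful for fewer than $K$ indices. We can therefore fix $j$ such that the number $g$ of edges entering thick vertices useful for $j$ satisfies

$$g\le KE/J. \tag{2}$$

Call these $g$ edges *private*. A thin vertex from which a private edge leaves is a *gate*.

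*Step 3: few blocks can be read among thin vertices.* Let $Z$ be the set of strings which appear as a complete block in some string of length at most $N$ in some $Y(q)$ with $q$ thin.

To specify such a block, give the edges on which its first and last letters are read, and the offsets of these letters in the labels. There are at most $(EN)^2$ choices. If the block is read in a single traversal of an edge, it is now determined. Otherwise its remaining part is the label $s$ of a path between two known thin vertices $q_1,q_2$, and has known length less than $\ell$. Fix $y\in Y(q_1)$. Distinct such $s$ give distinct vectors $\varphi(ys)$ in one coset of $D(q_2)$. Thus

$$|Z|\le(EN)^2(2^\lambda+1)\le2^{5\lambda+1}<2^{\ell/4}.$$

*Step 4: each gate is reached near few prefixes of $u$.* Say that an index $a$ is *near* a gate $q$ if $Y(q)$ contains a string $u_as$ with $|s|<\ell$. Indices near $q$ have the same parity, by Step 2.

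At most $\lambda$ indices are near $q$. For suppose there were $\lambda+1$. Their vectors $\varphi(u_as)$ lie in an affine space of dimension less than $\lambda$, so some nonempty subfamily of even size sums to zero. The suffixes $s$ all contribute to one half of the coordinates. On the other half we obtain a relation forbidden by independence.

*Mark* each index which is near some gate. Call $(q,b)$ an *entry* if $q$ is a gate, $0\le b<N$, and $u[1,b]\in Y(q)$. For an entry, $\lfloor b/\ell\rfloor$ is near $q$, and $q$ determines $b$ modulo $2\ell$. Hence there are at most $g\lambda$ marked indices and at most $g\lambda$ entries. We now have the following fact.

(∗) Let $a$ be unmarked. Suppose $y\in H_j-\{u\}$ has length $N$ and begins with $u_a\beta$, where $|\beta|=\ell$ and $\beta\notin Z$. Then there is an entry $(q,b)$ with $b<a\ell$ such that $y[b+1,N]$ labels a path of private edges from $q$ to a target for $H_j$.

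To see this, take a path labelled $y$ from the source to a target for $H_j$. The target is thick, because $\beta\notin Z$. Let $q$ be the last thin vertex on the path, reached after $b$ letters. All later edges are private, so $q$ is a gate. Since $\beta\notin Z$ we have $b<(a+1)\ell$. Since $a$ is unmarked it follows that $b<a\ell$, and $(q,b)$ is an entry.

*Step 5: a description of $u$.* The decoder knows the parameters and the vectors $\theta_j$. The description begins with $j$, the bit $\theta_j\cdot\varphi(u)$, and the graph of private edges *without their labels*. It also lists the targets for $H_j$ in this graph, the entries, and the marked indices. This takes $O((g+1)\lambda^2)$ bits.

The decoder recovers $u$ block by block, learning some labels along the way. Suppose it knows $u_a$. If $a$ is marked, the next block is given in full.

Otherwise, call $y$ *explained* if, for some entry $(q,b)$ with $b<a\ell$, it consists of $u[1,b]$ followed by the label of a path from $q$ to a listed target, using only private edges whose labels have been learned. The string $u$ is never explained, by the definition of a target. Call $\beta\in\{0,1\}^\ell$ *open* if some unexplained string of length $N$ in $H_j$ begins with $u_a\beta$. The decoder can list the open values in lexicographic order, and the true next block is among them. One bit announces which of two cases holds.

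1) The true block is among the first $2^{\ell/4}$ open values. Its index is given in $\ell/4$ bits.

2) It is not. By Step 3, one of the first $2^{\ell/4}$ open values $\beta$ lies outside $Z$. Its index is given, and the decoder finds the first unexplained $y\in H_j$ of length $N$ beginning with $u_a\beta$. We have $y\ne u$, so (∗) applies. Since $y$ is unexplained, the path in (∗) contains an edge whose label has not been learned. The description names that edge and locates its label as a factor of $y$, using $O(\lambda)$ bits. The decoder learns the label and tries the same block again.

Case 2 occurs at most $g$ times altogether. The marked blocks take at most $g\lambda\ell$ bits. The whole description therefore has length at most

$$N/2+O((g+1)\lambda^3).$$

The decoder does not depend on $u$ or on the network. Fewer than a quarter of all strings of length $N$ have descriptions shorter than $N-2$ bits. Choose an independent $u$ with no such description. Since $N\ge\lambda^4$, every network as above has $g=\Omega(N/\lambda^3)$. By (2), $E=\Omega(JN/\lambda^6)$. ∎

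### 3b. A Language with an Expensive Exception

Take $u$ and $H_1,\dots,H_J$ from Lemma 3a2, with $J=2^r\ge2$. The alphabet is $\{0,1,\#\}$. A *group* consists of four binary *fields*, each followed by $\#$. With $s,t$ ranging over all binary strings, define

$$M_0=\{\,s\#s^R\#t\#t^R\#\,\},\qquad M_j=\{\,s\#y^R\#y\#t\#\ :\ y\in H_j\}\quad(1\le j\le J),$$

and write

$$\langle y\rangle=u\#y^R\#y\#u^R\#.$$

The group $\langle u\rangle$ lies in all these sets. If $y\in H_j-\{u\}$, then $\langle y\rangle$ lies in $M_j$, but violates the condition for $M_0$ both in its first two fields and in its last two.

Define $F_j\subseteq\{1,\dots,4r\}$ as follows. For $1\le i\le r$, it contains $4i-3$ and $4i-2$ if the $i$th binary digit of $j-1$ is zero. Otherwise it contains $4i-1$ and $4i$. Thus $|F_j-F_k|\ge2$ whenever $j\ne k$.

**Def 3b1** The language $L_j$ consists of the sequences of $4r$ groups whose $i$th group lies in $M_j$ for $i\in F_j$, and in $M_0$ for $i\notin F_j$. Put

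$$L=L_1\cup\dots\cup L_J,\qquad w=\langle u\rangle^{4r}.$$

The string $w$ has length $16r(N+1)$ and belongs to every $L_j$.

The language $L$ has a totally reduced grammar of size $O(J\lambda^2)$. To generate $y^R\#y$ for $y\in H_j$, take a variable $Q_q$ for each state $q$ of the automaton for $H_j$. Use the rule $Q_{q_0}\to\#$ for the initial state, and $Q_{q'}\to aQ_qa$ for each transition from $q$ to $q'$ on $a$. The free fields and $M_0$ need a constant number of rules. Each $L_j$ then needs a start rule of length $4r\le4\lambda$.

**Lemma 3b2** There is a network with $O(c(L-\{w\}))$ edges which serves every $H_j$.

*Proof* Put a smallest grammar for $L-\{w\}$ in binary form. Every string of $L$ has $16r$ symbols $\#$. All yields of a variable therefore have the same number of them, which we call its *rank*.

The network has a source, and a vertex for each variable of rank one. For $A,B$ of rank one and $C$ of rank zero, draw edges as follows.

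1) A rule $A\to\#$ gives an edge from the source to $A$ with empty label.

2) A rule $A\to B$ or $A\to CB$ gives an edge from $B$ to $A$ with empty label.

3) A rule $A\to BC$, where $C$ has exactly one yield, gives an edge from $B$ to $A$ labelled with that yield.

If $\beta\in Y(A)$, then $A$ has a yield of the form $\alpha\#\beta$. It remains to add targets.

Fix $j$ and $y\in H_j-\{u\}$ of length $N$. Let $x$ have $\langle y\rangle$ in the groups indexed by $F_j$ and $\langle u\rangle$ elsewhere. Then $x\in L-\{w\}$. Fix a derivation tree for it.

For $i\in F_j$, follow the tree upward from the second $\#$ of group $i$ to the highest node $\nu_i$ of rank one. Let its variable be $A$ and its yield $\alpha\#\beta$. There are strings $\sigma,\tau$ with

$$y=\alpha^R\sigma=\beta\tau .$$

The parent of $\nu_i$ uses a binary rule, whose other variable $C$ has positive rank. Call this rule, together with the side on which $\nu_i$ lies, the *exit* of $\nu_i$.

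*Claim 1.* Every yield $\alpha'\#\beta'$ of $A$ satisfies $\alpha'^R\sigma=\beta'\tau\in H_j$.

Substitute this yield at $\nu_i$. The result lies in some $L_k$. Only the middle fields of group $i$ have changed, so the other groups indexed by $F_j$ are still outside $M_0$. Hence $F_j-\{i\}\subseteq F_k$, and $k=j$. The changed group therefore lies in $M_j$, which proves the claim.

In particular, $\beta$ cannot be changed while $\alpha$ is kept fixed. Each variable of rank zero hanging to the right of the path below $\nu_i$ thus has exactly one yield. Consequently $\beta\in Y(A)$.

*Claim 2.* The string $\tau$ is determined by the exit alone.

Suppose $C$ lies to the right. Its yield in the tree begins with $\tau\#$. Substitute any other yield of $C$, and write its beginning as $\tau'\#$ with $\tau'$ binary. The first two fields of group $i$ remain $u$ and $y^R$, so the group is outside $M_0$. It must lie in some $M_k$ with $k\ge1$. Hence $\beta\tau'=y$ and $\tau'=\tau$. So $C$ determines $\tau$.

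Suppose $C$ lies to the left. Its yield ends with $\#\sigma^R$. Substituting another yield preserves the numbering of the fields, and leaves the last two fields of group $i$ equal to $y$ and $u^R$. The same argument shows that $C$ determines $\sigma$. Claim 1, applied to any one fixed yield of $A$, then determines $\tau$. This proves Claim 2.

For each exit that occurs, for any $j$, $y$ and $i$, add a vertex $t$ and an edge from $A$ to $t$ labelled $\tau$. This adds at most two edges per rule.

Return to the given $j$ and $y$, and let $t_i$ be the vertex for the exit of $\nu_i$. We have $y\in Y(t_i)$, and $Y(t_i)\subseteq H_j$ by Claim 1. Suppose $u\in Y(t_i)$ for every $i\in F_j$. By Claim 1, there is then for each such $i$ a substitution at $\nu_i$ which turns group $i$ into $\langle u\rangle$. The subtrees at the $\nu_i$ are disjoint, so all these substitutions can be made together. The result is a derivation of $w$, which is impossible. Thus some $t_i$ is a target for $H_j$ with $y\in Y(t_i)$. ∎

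### 3c. The Lower Bound

**Theorem 3c1** For all sufficiently large $m$ and $n$ there are a totally reduced grammar $G$ over two letters with $|G|\le m$, and a string $w$ with $|w|\le n$, such that

$$c(L(G)-\{w\})=\Omega\!\left(\frac{mn}{\log^9(mn)}\right).$$

*Proof* Let $\lambda=\lceil\log(mn)\rceil$ and let $C_1$ be a large constant. Suppose first that $m\ge C_1\lambda^2$ and $n\ge C_1\lambda^5$. Use Def 3b1, with $0,1,\#$ coded as $00,01,11$. Coding at most doubles the size of a grammar. Decoding is done by a fixed finite transducer, so by the product construction it too increases size by at most a constant factor.

Choose a power of two $J=\Theta(m/\lambda^2)$, with $J\ge2$, so that the coded grammar has size at most $m$. Let $N$ be the largest multiple of $8\lambda^2$ with $32\lambda(N+1)\le n$. Then $N=\Theta(n/\lambda)$, the hypotheses of Lemma 3a2 hold, and the coded string has length at most $n$. Lemmas 3a2 and 3b2 give the bound

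$$\Omega(JN/\lambda^6)=\Omega(mn/\lambda^9).$$

In the remaining cases counting suffices. Only $2^{O(s\log s)}$ binary languages have grammars of size at most $s$. So some language $\{0,1\}^+-\{w\}$ with $|w|=n$ requires size $\Omega(n/\log n)$. This is enough when $m<C_1\lambda^2$. Likewise some language consisting of one string of length $m-1$ requires size $\Omega(m/\log m)$. Taking $w$ outside it is enough when $n<C_1\lambda^5$. ∎

Theorems 2c2 and 3c1 give the bounds on $f(m,n)$ stated in Section 1a. Strings of length one are covered by the ordinary product construction.

## 4. Consequences for Inference

### 4a. Differences of Grammars

Feldman, Gips, Horning and Reder [69, Section 2b] define the intrinsic complexity $\mu(G)$ by deriving $G$ from a grammar-grammar. Consider general context-free grammars with $v$ variables and two terminals. Their formula charges $1+\log v$ for each production, $2+\log v$ for each variable on a right side, and 3 for each terminal. Thus

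$$|G|\le\mu(G)\le|G|(3+\log|G|).$$

The grammar $G_w$ whose only production is $X\to w$ has $\mu(G_w)=3|w|+1$.

**Corollary 4a1** Consider totally reduced context-free grammars over two letters, and let $s$ be sufficiently large.

a) There are $G$ and $w$ with $\mu(G)+\mu(G_w)\le s$ such that every grammar for $L(G)-L(G_w)$ has intrinsic complexity $\Omega(s^2/\log^{10}s)$.

b) Whenever $\mu(G)+\mu(G_w)\le s$ and $L(G)-L(G_w)$ is nonempty, it has a grammar of intrinsic complexity $O(s^2\log^{11}s)$.

*Proof* For (a), apply Theorem 3c1 with $m=\Theta(s/\log s)$ and $n=\Theta(s)$. For (b), apply Theorem 2c2 and the displayed inequalities. ∎

The lower bound concerns the corrected language itself. An inference device which absorbs one negative example, and changes its hypothesis on no other string, may be forced to nearly square the complexity of its description. No amount of searching or merging of variables avoids this.

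### 4b. Extensions

The logarithmic gap between the bounds remains, and the examples of Section 3 are obtained by counting rather than given explicitly. They also use ambiguity, since $w$ belongs to all the languages $L_j$. We do not know whether a lower bound near $mn$ holds when the original grammar is unambiguous or finite-state.

The upper bound is proved for one string only. For a negative sample of total length $n$, the worst-case lower bound still applies and the product construction gives $O(mn^3)$. It is open whether a whole sample can always be removed at a cost near $mn$.

## References

[1] Akagi, T., M. Funakoshi and S. Inenaga, "Sensitivity of String Compressors and Repetitiveness Measures", Information and Computation 291 (2023); arXiv:2107.08615.

[2] Bar-Hillel, Y., M. Perles and E. Shamir, "On Formal Properties of Simple Phrase Structure Grammars", Z. Phonetik Sprachwiss. Kommunikationsforsch. 14, 143–172 (1961).

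[3] Chase, Z., "A New Upper Bound for Separating Words", arXiv:2007.12097 (2020).

[4] Chrobak, M., "Finite Automata and Unary Languages", Theoretical Computer Science 47, 149–158 (1986).

[5] Esparza, J., M. Luttenberger and M. Schlund, "A Brief History of Strahler Numbers", Proc. LATA, 2014.

[6] Feldman, J. A., J. Gips, J. J. Horning and S. Reder, "Grammatical Complexity and Inference", Technical Report CS 125, Stanford University, June 1969.

[7] Fine, N. J., and H. S. Wilf, "Uniqueness Theorems for Periodic Functions", Proc. Amer. Math. Soc. 16, 109–114 (1965).

[8] Fortnow, L., and W. Gasarch, "The CFG Complexity of Singleton Sets", arXiv:2405.20026 (2024).

[9] Kempa, D., and T. Kociumaka, "String Synchronizing Sets: Sublinear-Time BWT Construction and Optimal LCE Data Structure", Proc. STOC, 2019.

[10] Li, M., and P. Vitányi, An Introduction to Kolmogorov Complexity and Its Applications, Springer, New York, 2008.

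[11] Maslic, R., and J. Shallit, "Solution to Bucher's Density Problem for Context-Free Languages", arXiv:2609.08571 (2026).

[12] Meyer, A. R., and M. J. Fischer, "Economy of Description by Automata, Grammars, and Formal Systems", Proc. 12th Symposium on Switching and Automata Theory, 188–191 (1971).

[13] Robson, J. M., "Separating Strings with Small Automata", Information Processing Letters 30, 209–214 (1989).

[14] "Separating Words with $O(n^{1/4+o(1)})$ States", preprint, arXiv:2612.13417 (2026).
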